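# Clustering with Noisy Queries under a Per-Item Budget

Claude

*Autonomous unpublished manuscript*

## Abstract

In clustering with a faulty oracle, $n$ items form $k$ hidden clusters, and a same-cluster query is answered correctly with probability $\frac12+\frac\delta2$. Xia and Huang showed that, for large $n$, the optimal cost is $\Theta(\frac{k+\log n}{\delta^2})$ queries per item *on average*. We ask how many queries the *busiest* item must take part in. The answer is $\Theta(\frac{k\log n}{\delta^2})$, and we determine it up to a factor $1+o(1)$ whenever $k/\delta=n^{o(1)}$, $\delta$ is bounded away from one, and the clusters have polynomial size. The threshold is an explicit function of all the cluster sizes. For balanced clusters it is governed by the Rényi divergence of order $1/k$. A single algorithm attains it without knowing the sizes, and also keeps the optimal total of $O(\frac{n(k+\log n)}{\delta^2})$ queries. The lower bound rests on a direct product inequality for bandit problems that share their pulls.

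## 1 Introduction

Clustering with noisy queries was introduced by Mazumdar and Saha (2017) as a model of crowdsourced entity resolution. Its usual cost measure is the total number of queries. But a query also costs something to the two items in it: a private record is shown to one more worker, or part of a specimen is used up. Likewise, if comparisons run in parallel and an item can be in only one at a time, then the busiest item limits the speed. We therefore study the largest number of queries spent on one item.

**Problem definition.** A set $V$ of $n$ vertices has an unknown partition $V_1,\dots,V_k$, with $k\ge2$ and sizes $s_1\ge\dots\ge s_k$. Put $p=\frac{1+\delta}2$ and $q=\frac{1-\delta}2$. A query to a pair returns $+1$ with probability $p$ if the pair lies in one cluster, and with probability $q$ otherwise. The other possible answer is $-1$. Distinct pairs have independent answers, and repeating a query repeats its answer.

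The *load* of a vertex is the number of queries that contain it. An adaptive algorithm is given $k$, $\delta$ and a budget $L$. It must recover the partition while keeping every load at most $L$.

Throughout, $n\to\infty$, and for fixed constants $\gamma>0$ and $\delta_0<1$ we assume
$$\delta\le\delta_0,\qquad k/\delta=n^{o(1)},\qquad s_k\ge n^\gamma .$$
Implied constants may depend on $\gamma$, $\delta_0$ and a fixed accuracy $\varepsilon\in(0,1)$.

### 1.1 Previous Results

Mazumdar and Saha (2017) obtained a total query bound with leading term $O(nk\log n/\delta^2)$, and a lower bound of $\Omega(nk/\delta^2)$. Peng and Zhang (2021) improved the dependence on $\delta$ for efficient algorithms. Xia and Huang (2022) treated the classification of a vertex as best arm identification. This reduced the leading term to $O(n(k+\log n)/\delta^2)$, which they proved optimal.

Related work covers semi-random noise (Del Pia et al., 2022), unbalanced clusters (Mukherjee et al., 2023; Zurek and Chen, 2024), and instance-dependent bounds when answers can be resampled (Teo et al., 2026).

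These results concern the total number of queries. The algorithm of Xia and Huang compares many vertices with the same few representatives, which receive load $\Omega(n/k)$. To our knowledge, the optimal load of adaptive algorithms has not been studied. For two clusters and a query graph fixed in advance, Abbe et al. (2014) determined the leading constant of the degree needed at high noise.

### 1.2 Our Contribution

Let $b_i=\ln s_i$, and define
$$\psi(t)=-\ln\big(p^tq^{1-t}+p^{1-t}q^t\big),\qquad A(m)=\sum_{i=1}^k(b_i-m)_+ .$$
The threshold is
$$\boxed{\;\Lambda=\max_{0\le m\le b_2}F(m),\qquad F(m)=\inf_{0<t\le1/2}\frac{m+tA(m)}{\psi(t)}.\;}$$

**Theorem 1.1.** *For every $\varepsilon$ there is an algorithm that, given $k,\delta$ and $L$, keeps every load at most $L$ and makes $O(\frac{n(k+\log n)}{\delta^2})$ queries. On every instance with $L\ge(1+\varepsilon)\Lambda$, it recovers all clusters with probability $1-o(1)$. It runs in polynomial time if $\delta^{-2}\ln k=O((\ln n)^{1/3})$.*

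The next theorem shows that no algorithm does better, even with unlimited time and approximate knowledge of the sizes.

**Theorem 1.2.** *Fix sizes $s_1,\dots,s_k$, and let $L\le(1-\varepsilon)\Lambda$. For every randomized algorithm that keeps all loads at most $L$, there is an instance with $s_i/2\le|V_i|\le2s_i$ for all $i$ on which its success probability is at most $n^{-\Omega(1)}$.*

Write $\lambda=\ln(p/q)$, and let $D=\delta\lambda$ be the Kullback–Leibler divergence between the two answer distributions.

**Proposition 1.3.** *We have $\Lambda=\Theta(k\log n/\delta^2)$, and changing the sizes by factors $n^{o(1)}$ changes $\Lambda$ by a factor $1+o(1)$. Moreover:*

1. *If all $s_i=n^{1-o(1)}$, then $\Lambda\sim\ln n/\psi(1/k)$.*
2. *If $k\to\infty$, then $\Lambda\sim\ln(s_1s_2\cdots s_k)/D$.*
3. *If $k=2$ and $\delta\to0$, then $\Lambda\sim(\sqrt{\ln s_1}+\sqrt{\ln s_2})^2/(2\delta^2)$.*

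Thus the improvement from $k\log n$ to $k+\log n$ is possible only on average. On the other hand, the best load and the best order of total cost can be achieved together.

**Techniques.** A small cluster cannot afford even one comparison with each of the other vertices. Our algorithm therefore always tests a cluster that is frequent among the unlabelled vertices. Each newly labelled vertex then lends its unused budget to later tests.

This gives an interpretation of $\Lambda$. When $e^m$ vertices remain, each has collected about $A(m)$ units of negative log-likelihood evidence. The slowest of $e^m$ random walks needs about $F(m)$ steps to do so. Running out of budget is harmless for a member of the cluster being tested, which explains the restriction $m\le b_2$.

For the lower bound, Xia and Huang reduce from a bandit problem in which the algorithm may declare failure. With $k$ arms and error $1/n$, that problem can be solved in $O((k+\log n)/\delta^2)$ pulls by guessing and then verifying. So it cannot yield Theorem 1.2. We give a reduction that does not allow failure.

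### 1.3 Other Related Work

Classifying one vertex against known clusters is a search problem with a fixed horizon. Castañón (1995) showed that, under symmetric noise, it is optimal to probe one of the two most probable locations. Nitinawarat et al. (2013) bounded the error exponent and analyzed probing the most probable of three locations. Our order of tests is a population version of that rule.

The individual tests are Wald's (1945) sequential tests. Starting from a heavy subgraph of a sample follows Mazumdar and Saha (2017), and the use of nearly pure sets follows Peng and Zhang (2021).

Our bandit lower bound combines a liar game with an exponential change of measure, in the tradition of Berlekamp (1964). Direct product theorems for separately queried inputs appear in Shaltiel (2003) and, via martingales, in Drucker (2012). In our setting every query belongs to two inputs. Finally, Devanny et al. (2016) studied noiseless clustering in parallel rounds of disjoint pairs.

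## 2 Preliminaries and Tools

We have $\lambda=\Theta(\delta)$, $\psi(0)=\psi(1)=0$ and $\psi'(t)=\lambda\tanh(\lambda(\frac12-t))$. Hence
$$\psi'(0)=D,\qquad 2\psi(\tfrac12)\ge\delta^2,\qquad(1-\delta^2)\lambda^2\le-\psi''\le\lambda^2\ \text{ on }[0,1].\tag{1}$$
The following lemma and Proposition 1.3 are proved in Appendix A.

**Lemma 2.1.** *The function $F$ is continuous on $[0,b_2]$, and the following hold.*

*(a) $A(m)+2m\le D\Lambda$ for $m\in[0,b_2]$, and $\gamma k\ln n/D\le\Lambda\le k\ln n/\delta^2$.*

*(b) There is a grid $\Gamma=\{\eta,2\eta,\dots,\frac12\}$, depending only on $\varepsilon$ and $\delta_0$, with $\psi(\eta)\ge D\eta/(1+\varepsilon/4)$. For every $m\in[0,b_2]$, some $t\in\Gamma$ satisfies $m+tA(m)\le(1+\varepsilon/4)F(m)\psi(t)$.*

**Random walks.** Let $\mathbb P_p$ and $\mathbb P_q$ be the laws of a $\pm1$ walk from $0$ that steps up with probability $p$ and $q$, respectively.

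**Lemma 2.2.** *Let $g,h\ge1$ be integers, let $\theta=\lambda g$, and let $\tau$ be the hitting time of $-g$.*

*(a) A finite path ending at $-g$ is $e^{-\theta}$ times as likely under $\mathbb P_p$ as under $\mathbb P_q$.*

*(b) $\mathbb E_q\,e^{\psi(t)\tau}\le e^{t\theta}$ for $0\le t\le\frac12$.*

*(c) Under $\mathbb P_q$, the walk ever reaches $h$ with probability at most $e^{-\lambda h}$.*

*Proof.* The likelihood ratio of a path ending at $y$ is $e^{\lambda y}$, which gives (a). If $S_j$ is the position at time $j$, then $e^{t\lambda S_j+\psi(t)j}$ is a nonnegative $\mathbb P_q$-martingale. Optional stopping gives (b), and the case $t=1$ gives (c). ∎

**Majority tests.** Set
$$w=\sqrt{\ln n\cdot\ln(k\ln n/\delta)},\qquad x=\lceil40w/\delta^2\rceil .$$
Then $w=o(\ln n)$, while $k$, $1/\delta$ and $\ln n$ are all $e^{o(w)}$. From now on $n$ is sufficiently large.

For $|X|=x$, the test $\mathsf{Majority}(v,X)$ queries $v$ with all of $X$ and passes if the sum of the answers is positive. Suppose these pairs are new and $|X\cap V_c|\ge0.9x$. Then the test decides whether $v\in V_c$ with error probability at most
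$$e^{-0.32\delta^2x}\le e^{-12w}.\tag{2}$$
We use the Chernoff–Hoeffding bounds both for independent variables and for sampling without replacement (Hoeffding, 1963).

## 3 Algorithm for General Instances

After rescaling $\varepsilon$, it suffices to treat $L\ge(1+5\varepsilon)\Lambda$. The algorithm computes
$$B=\min\Big\{\frac L{1+5\varepsilon},\frac{k\ln n}{\delta^2}\Big\},\qquad H=DB,$$
$$T=\lceil(1+2\varepsilon)B\rceil,\qquad K=\lceil(1+4\varepsilon)B\rceil,\qquad g=\lceil1/\lambda\rceil,\qquad\theta=\lambda g .$$
Lemma 2.1(a) gives $B\ge\Lambda$ and $H=\Theta(k\ln n)$. We will often use
$$kw=o(H),\qquad kx=o(B),\qquad H,K=e^{o(w)},\qquad1\le\theta=O(1).$$

### 3.1 Recovering a Sub-cluster

The algorithm maintains a set $U$ of *active* vertices. Each stage starts by finding a subset of a cluster that is frequent in $U$. This subset is built as a chain of small sets, so that no vertex is used often.

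> **Algorithm 1: $\mathsf{Seed}(U)$**
> 1. Sample $kx$ vertices of $U$ and query all pairs among them. Let $X_0$ be an $x$-subset with the largest sum of answers.
> 2. For $j=1,\dots,\lceil e^w\rceil$: sample $8kx$ new vertices of $U$ and run $\mathsf{Majority}(\cdot,X_{j-1})$ on each. Let $X_j$ consist of $x$ vertices that pass. Abort if there are too few.
> 3. Output $X=\bigcup_{j\ge1}X_j$ and the set $S$ of all sampled vertices.

Note that $|X|\ge e^w$ and $|S|\le e^{2w}$, and each sampled vertex receives at most $9kx$ queries. We say that $\mathsf{Seed}$ *succeeds with cluster $V_c$* if $X\subseteq V_c$ and $|U\cap V_c|\ge|U|/(2k)$.

**Lemma 3.1.** *If $|U|\ge e^{6w}$ and no pair inside $U$ has been queried, then $\mathsf{Seed}(U)$ succeeds with probability at least $1-e^{-w}$.*

The proof is in Appendix B.

### 3.2 Testing against a Growing Pool

Every vertex has a counter $\ell(v)$, initially zero and never reset. It counts the queries made by the next routine, in which $Y$ is a pool of representatives.

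> **Algorithm 2: $\mathsf{Test}(v,Y,h)$**
> 1. Set the score to $0$.
> 2. While $-g<\text{score}<h$ and $\ell(v)<T$:
>    - Choose $y\in Y$ with $\ell(y)<K$ that is unused in this test. Abort if there is none.
>    - Query $(v,y)$, add the answer to the score, and increment $\ell(v)$ and $\ell(y)$.
> 3. Reject $v$ if the score is $-g$. Otherwise accept $v$.

In particular, a vertex that runs out of budget before being rejected is accepted.

### 3.3 The Final Algorithm

> **Algorithm 3: $\mathsf{BudgetClustering}(V,k,\delta,L)$**
> 1. Set $U=V$ and $R=\emptyset$.
> 2. For $r=0,1,\dots$, while $|U|\ge e^{6w}$:
>    - Set $h_r=\big\lceil\lambda^{-1}\min\{2\ln n,\ ((1+\varepsilon)H-\theta r)/2\}\big\rceil$. Abort if $h_r\le0$.
>    - Compute $(X,S)=\mathsf{Seed}(U)$. Remove $S$ from $U$, add $S\setminus X$ to $R$, and set $Y_r=X$.
>    - For each $v\in U$, in uniformly random order, run $\mathsf{Test}(v,Y_r,h_r)$. If $v$ is accepted, move it at once from $U$ to $Y_r$.
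> 3. For each $r<r'$, run a majority test of one vertex of $Y_r$ against $x$ vertices of $Y_{r'}$. Then merge the pools linked by passed tests.
> 4. Assign each vertex of $R\cup U$ by a majority test against each merged pool.

Steps 3 and 4 use only new pairs, and each of them uses a pool vertex in at most one test. Every query in step 2 has an endpoint that has left $U$ by the end of that stage. Hence no pair inside $U$ has been queried when a stage starts, and no query is ever repeated. The rule for aborting ensures that $r<2H$ in every stage.

### 3.4 Analysis of One Stage

We analyze an *ideal run*, which stops if $\mathsf{Seed}$ does not succeed. If $\mathsf{Seed}$ succeeds with $V_c$, each remaining active vertex $v$ receives an independent walk. Its law is $\mathbb P_p$ if $v\in V_c$ (a *member*) and $\mathbb P_q$ otherwise. The test of $v$ reads this walk and uses no representatives. Since all queries are new, the real and ideal runs can be coupled to agree until $\mathsf{Seed}$ fails, a non-member is accepted, or a test lacks a representative.

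Let $U_r$ be the active set at the start of stage $r$, and let $\ell_r$ denote the counters at that time. Let $a_i(r)$ be the number of earlier stages that tested $V_i$. Define
$$z_i(r)=s_ie^{-\theta a_i(r)},\qquad M_r(t)=e^{-t\theta r}\sum_{i=1}^k\frac1{z_i(r)}\sum_{v\in U_r\cap V_i}e^{\psi(t)\ell_r(v)},$$
with $M_r(t)=0$ if the run has already stopped. This potential controls the counters of all active vertices at once.

**Lemma 3.2.** *In the ideal run, $\mathbb EM_r(t)\le k$ for all $r$ and all $t\in[0,\frac12]$.*

*Proof.* We have $M_0(t)=k$. Condition on the past and on a successful call to $\mathsf{Seed}$. Removing $S$ only deletes terms. A tested vertex stays active only if its walk reaches $-g$.

By Lemma 2.2(a,b), the stage multiplies $e^{\psi(t)\ell(v)}\mathbf 1\{v\text{ active}\}$ in expectation by at most $e^{t\theta}$ for a non-member, and by at most $e^{t\theta-\theta}$ for a member. The changes in $e^{-t\theta r}$ and $1/z_c$ cancel these factors. So $M_r(t)$ is a supermartingale. ∎

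Let $\tau_v$ be the length of the test of $v$ in stage $r$, and put
$$\Delta_v=\mathbf 1\{v\text{ accepted}\}\,\big(K-\ell_r(v)-\tau_v\big)-\tau_v .$$
The *spare capacity* is $\sum_{y\in X}(K-\ell_r(y))$ plus the sum of $\Delta_v$ over the tests completed so far. In the real run it equals $\sum_{y\in Y_r}(K-\ell(y))$.

**Definition 3.3.** Stage $r$ is *good* if $\mathsf{Seed}$ succeeds, say with $V_c$, and:

- (G1) no non-member is accepted;
- (G2) $|U_{r+1}\cap V_c|=(1\pm e^{-w/2})\,e^{-\theta}|U_r\cap V_c|$;
- (G3) the spare capacity is at least $KT$ before every test;
- (G4) $\sum_v\tau_v\le C\,|U_r\cap V_c|\,(k+\ln n)/\delta^2$, for a sufficiently large constant $C$.

Under (G3), at least $T$ representatives are available before each test, and this is enough to finish it. So the real and ideal runs agree as long as all stages are good.

**Lemma 3.4.** *Suppose all stages before $r$ are good and $|U_r|\ge e^{6w}$. Let $m=\min\{\ln|U_r|,b_2\}$. Then:*

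*(a) $z_i(r)/2\le|U_r\cap V_i|\le2z_i(r)$ for all $i$.*

*(b) $\theta r\le A(m)+o(H)$.*

*(c) $\lambda h_r\ge\min\{2\ln n,\ m+\varepsilon H/3\}$.*

*(d) If $|U_r\cap V_c|\ge|U_r|/(2k)$, then $z_i(r)\le4ke^m$ for all $i\ne c$.*

*Proof.* (a) A cluster starts with at least $n^\gamma$ active vertices. Just after being tested it has at least $e^{6w-\theta}/(4k)$. Any other stage removes at most $e^{2w}$ of them. Thus it always has at least $e^{5w}$, and a stage that does not test it multiplies its count by $1-O(e^{-3w})$. Now use (G2) and $r=e^{o(w)}$.

(b) Suppose $a_i(r)\ge1$, and apply (a) at the last stage that tested $V_i$. This gives
$$2s_ie^{-\theta(a_i(r)-1)}\ge|U_r|/(2k)\ge e^m/(2k).$$
So $\theta a_i(r)\le(b_i-m)_++\theta+\ln(4k)$ for every $i$. Sum over $i$.

(c) Combine (b) with $H\ge A(m)+2m$ from Lemma 2.1(a).

(d) If $e^m=|U_r|$, use (a). Otherwise $e^m=s_2$, and $z_i(r)\le s_2$ for $i\ge2$. If $i=1$, then $c\ge2$, and $z_1(r)\le2|U_r|\le4ks_c\le4ks_2$. ∎

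**Lemma 3.5.** *Assume the hypotheses of Lemma 3.4, and suppose $M_r(t)\le e^w$ for all $t\in\Gamma$. Then stage $r$ is good with conditional probability $1-O(e^{-w})$.*

*Proof.* By Lemma 3.4(c), $h_r\ge1$. By Lemma 3.1, we may condition on $\mathsf{Seed}$ succeeding with some $V_c$. Put $U'=U_r\setminus S$ and $\nu=|U'\cap V_c|$. Then
$$\nu\ge e^{5w},\qquad\nu=(1-O(e^{-3w}))\,|U_r\cap V_c|,\qquad|U'|\le3k\nu .$$
The tests are independent. Consider a sum over $v\in U'$ of functions of the individual tests, each bounded by $K$ in absolute value. By Hoeffding's inequality,
$$\text{the sum is within }e^{-w}\nu\text{ of its mean, except with probability at most }e^{-w}.\tag{3}$$

*Proof of (G1).* By Lemma 3.4(a,d), there are at most $\min\{n,8k^2e^m\}$ non-members. By Lemmas 2.2(c) and 3.4(c), the probability that one of them reaches $h_r$ is at most $1/n+8k^2e^{-\varepsilon H/3}$.

Next, take $t\in\Gamma$ as in Lemma 2.1(b). By Lemma 2.2(b), a non-member $v$ is accepted for lack of budget with probability at most $e^{t\theta-\psi(t)(T-\ell_r(v))}$. By Lemma 3.4(b,d), the sum of these probabilities is at most
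$$4ke^m\,e^{t\theta(r+1)-\psi(t)T}M_r(t)\le e^{m+tA(m)-\psi(t)T+o(H)}\le e^{-\varepsilon B\psi(\eta)+o(H)}=e^{-\Omega(H)} .$$

*Proof of (G2).* Call $v$ *light* if $\ell_r(v)\le(\theta r+\varepsilon H)/D$. The number of members that are not light is at most
$$z_c(r)M_r(\eta)\exp\Big(\eta\theta r-\psi(\eta)\frac{\theta r+\varepsilon H}D\Big)\le z_c(r)\,e^{w-\Omega(H)}\le e^{-w}\nu .$$
Here we used $\psi(\eta)\ge D\eta/(1+\varepsilon/4)$ and $\theta r\le2H$.

By Lemma 3.4(b) and $A(m)\le H$, a light vertex has $T-\ell_r(v)\ge\varepsilon B/2$. A light non-member is therefore accepted with probability at most
$$e^{-\lambda h_r}+e^{\theta/2-\psi(1/2)\varepsilon B/2}\le e^{-w}.$$
By Lemma 2.2(a), every member is rejected with probability at most $e^{-\theta}$, and every light member with probability at least $e^{-\theta}(1-e^{-w})$. The expected number of rejected members is thus $(1-O(e^{-w}))e^{-\theta}\nu$. Apply (3).

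*Proof of (G4).* Wald's identity gives
$$\mathbb E\tau_v\le\frac g\delta=\frac\theta D\ \text{ for non-members},\qquad\mathbb E\tau_v\le\frac{h_r}\delta\,\mathbb P(v\text{ accepted})\ \text{ for members}.\tag{4}$$
Since $h_r/\delta=O(\ln n/\delta^2)$ and $|U'|\le3k\nu$, (G4) follows from (3).

*Proof of (G3).* The definition of $h_r$ gives $2h_r/\delta\le((1+\varepsilon)H-\theta r)/D+2/\delta$. So for a light member, (4) yields
$$\mathbb E\Delta_v\ge\mathbb P(v\text{ accepted})\Big(K-\ell_r(v)-\frac{2h_r}\delta\Big)\ge(1-e^{-1})\Big(2\varepsilon B-\frac2\delta\Big)\ge\varepsilon B .$$
Non-members have $\mathbb E\Delta_v\ge-\theta/D$, and always $|\Delta_v|\le K$. As $k/D=o(B)$, (3) gives
$$\sum_{v\in U'}\Delta_v\ge\varepsilon B\nu/2\ge|U'| .$$

Condition on values $\Delta_v$ with this property. The random order is independent of them, so the first $j$ values have negative sum with probability at most $e^{-j/(2K^2)}$. Hence, except with probability $e^{-w}$, all prefixes of length at least $e^{w/2}$ have nonnegative sum. Shorter prefixes have sum at least $-Ke^{w/2}$.

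The initial spare capacity is at least $|X|\ge e^w$, because active vertices have counters at most $T<K$. So it never falls below $e^w-Ke^{w/2}\ge KT$. ∎

### 3.5 Putting It Together

*Proof of Theorem 1.1.* There are $e^{o(w)}$ possible stages. By Lemma 3.2 and Markov's inequality, with probability $1-o(1)$ we have $M_r(t)\le e^w$ for all of them and all $t\in\Gamma$. By Lemma 3.5, with probability $1-o(1)$ all stages are good and the loop ends with $|U|<e^{6w}$. Assume this happens.

*Correctness.* Each pool lies in one cluster and has at least $e^w$ vertices, and $|R\cup U|\le2e^{6w}$. All loads so far are $e^{o(w)}$, so step 3 has enough new pairs and unused vertices. By (2), with probability $1-o(1)$ the merged pools are exactly the sets $V_i\setminus(R\cup U)$. Each has at least $n^\gamma/2$ vertices, which is enough for step 4. By (2), that step errs with probability at most $2ke^{-6w}$.

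*Load.* A vertex takes part in at most $K$ queries of $\mathsf{Test}$, at most $9kx$ of $\mathsf{Seed}$, and at most $2kx$ in steps 3 and 4. Its load is at most $K+11kx\le(1+5\varepsilon)B\le L$.

*Total queries.* By (G2), stage $r$ removes at least $|U_r\cap V_c|/2$ vertices. So by (G4), the tests make $O(n(k+\ln n)/\delta^2)$ queries in total. All other steps make $e^{O(w)}=n^{o(1)}$ queries. Aborting before either the load bound or the query bound is exceeded makes both hold on every run.

*Running time.* Only the search for $X_0$ may be superpolynomial. It examines at most $(ek)^x=\exp(O(w\delta^{-2}\ln k))$ sets. If $\delta^{-2}\ln k=O((\ln n)^{1/3})$, then $w=O((\ln n)^{2/3})$ and this number is polynomial. ∎

## 4 Lower Bound

**Best arm identification with a fixed budget.** There are $k$ arms, and arm $i$ is the best one with prior probability $s_i/n$. A pull returns $+1$ with probability $p$ for the best arm and with probability $q$ for the others. Let $\mathrm{err}_L$ be the least error probability achievable with at most $L$ pulls.

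**Lemma 4.1.** *If $L\le(1-\varepsilon)\Lambda$, then $n\cdot\mathrm{err}_L\ge n^{\varepsilon\gamma/4-o(1)}$.*

The proof is in Appendix C.

**Reduction to clustering.** Lemma 4.1 says that many vertices remain ambiguous in expectation. An adaptive algorithm might try to correlate these events, so that there are usually none. The next lemma rules this out.

**Lemma 4.2.** *Give the vertices independent labels $\sigma_v$, with $\mathbb P(\sigma_v=i)=s_i/n$. Consider an algorithm that keeps all loads at most $L$. Let $\mathcal E$ be the event that it outputs the correct partition and every label occurs at least three times. Then*
$$\mathbb P(\mathcal E)\le\frac{4L+6}{n\cdot\mathrm{err}_L}.$$

*Proof.* We may assume that the algorithm is deterministic and never repeats a query.

*Step 1: a martingale for one bandit.* A history $\omega$ is a list of at most $L$ pairs (arm, answer). Let $\mathrm{err}(\omega)>0$ be the least conditional error probability achievable from $\omega$ with the remaining pulls. For $|\omega|<L$, let $\overline{\mathrm{err}}(\omega,j)$ be the conditional mean of $\mathrm{err}(\omega,(j,y))$ over the answer $y$ to a pull of arm $j$. Optimality gives $\overline{\mathrm{err}}(\omega,j)\ge\mathrm{err}(\omega)$. Define
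$$N(\emptyset)=\mathrm{err}_L,\qquad N(\omega,(j,y))=N(\omega)\,\frac{\mathrm{err}(\omega,(j,y))}{\overline{\mathrm{err}}(\omega,j)} .$$
Then $N$ is a martingale under every policy. By induction, $0\le N(\omega)\le\mathrm{err}(\omega)\le1$.

*Step 2: one bandit for each vertex.* Regard a query $(v,u)$ as a pull of arm $\sigma_u$ by $v$, and as a pull of arm $\sigma_v$ by $u$. Let $\omega_v$ be the resulting history of $v$.

Given the labels, the probability of a transcript is the product of the probabilities of its answers. So, given the transcript so far and all other labels, the posterior of $\sigma_v$ is the bandit posterior given $\omega_v$. It follows that $N(\omega_v)$ is a martingale once the other labels are fixed.

Let $N_v$ be its final value, and put $Z=\sum_vN_v$. Then $\mathbb EZ=\mu$, where $\mu=n\cdot\mathrm{err}_L$.

*Step 3: concentration.* Fix $u\ne v$ and condition on all other labels. Until the pair $(u,v)$ is queried, the posterior of $(\sigma_u,\sigma_v)$ is the product of the two bandit posteriors, and each query changes at most one of the two histories. Hence $N(\omega_u)N(\omega_v)$, stopped just before that query, is a nonnegative martingale. Therefore
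$$\mathbb E\big[N_uN_v\mathbf 1\{(u,v)\text{ is never queried}\}\big]\le\mathrm{err}_L^2 .$$
Each vertex is queried with at most $L$ others, so the diagonal terms and the queried pairs contribute at most $(L+1)Z$ to $Z^2$. Thus $\operatorname{Var}Z\le(L+1)\mu$, and
$$\mathbb P(Z<\mu/2)\le4(L+1)/\mu .\tag{5}$$

*Step 4: success forces $Z$ to be small.* Take a labelling and transcript $(\sigma,\Pi)\in\mathcal E$. For $j\ne\sigma_v$, let $\sigma^{v\to j}$ be $\sigma$ with the label of $v$ changed to $j$. The map $(\sigma,\Pi,v,j)\mapsto(\sigma^{v\to j},\Pi)$ is injective. Indeed, $\Pi$ determines the partition of $\sigma$, and taking the majority label in each part restores $\sigma$.

Let $\rho_v$ be the posterior probability of the label $\sigma_v$ given $\omega_v$. Then $1-\rho_v\ge\mathrm{err}(\omega_v)\ge N_v$, so
$$1\ge\sum_{(\sigma,\Pi)\in\mathcal E}\ \sum_v\sum_{j\ne\sigma_v}\mathbb P(\sigma^{v\to j},\Pi)=\mathbb E\Big[\mathbf 1_{\mathcal E}\sum_v\frac{1-\rho_v}{\rho_v}\Big]\ge\mathbb E[\mathbf 1_{\mathcal E}Z].$$
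Hence $\mathbb P(\mathcal E\text{ and }Z\ge\mu/2)\le2/\mu$. Add (5). ∎

*Proof of Theorem 1.2.* Since $L\le\Lambda=n^{o(1)}$, Lemmas 4.1 and 4.2 give $\mathbb P(\mathcal E)\le n^{-\Omega(1)}$. By the Chernoff bound, with probability $1-o(1)$ each label $i$ occurs between $s_i/2$ and $2s_i$ times. Conditioned on this, the success probability is still at most $n^{-\Omega(1)}$. The same bound therefore holds for some fixed labelling with these sizes. ∎

## 5 Conclusion

We determined the optimal load for clustering with a faulty oracle to first order, for all polynomial cluster sizes, and showed that it is compatible with the optimal order of total queries.

Two questions remain open. The first is whether the threshold can be reached in polynomial time for all $k/\delta=n^{o(1)}$. The second concerns parallel rounds of disjoint pairs. Theorem 1.2 shows that $(1-o(1))\Lambda$ such rounds are necessary, but our algorithm is sequential and does not show that this many suffice.

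## References

- E. Abbe, A. Bandeira, A. Bracher, A. Singer. Decoding binary node labels from censored edge measurements. *IEEE Trans. Network Sci. Eng.*, 2014.
- E. Berlekamp. *Block Coding with Noiseless Feedback*. PhD thesis, MIT, 1964.
- D. Castañón. Optimal search strategies in dynamic hypothesis testing. *IEEE Trans. Syst. Man Cybern.*, 1995.
- A. Del Pia, M. Ma, C. Tzamos. Clustering with queries under semi-random noise. *COLT*, 2022.
- W. Devanny, M. Goodrich, K. Jetviroj. Parallel equivalence class sorting. *SPAA*, 2016.
- A. Drucker. Improved direct product theorems for randomized query complexity. *Comput. Complexity*, 2012.
- W. Hoeffding. Probability inequalities for sums of bounded random variables. *JASA*, 1963.
- A. Mazumdar, B. Saha. Clustering with noisy queries. *NeurIPS*, 2017.
- C. S. Mukherjee, P. Peng, J. Zhang. Recovering unbalanced communities in the stochastic block model with application to clustering with a faulty oracle. *NeurIPS*, 2023.
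- S. Nitinawarat, G. Atia, V. Veeravalli. Controlled sensing for multihypothesis testing. *IEEE Trans. Autom. Control*, 2013.
- P. Peng, J. Zhang. Towards a query-optimal and time-efficient algorithm for clustering with a faulty oracle. *COLT*, 2021.
- R. Shaltiel. Towards proving strong direct product theorems. *Comput. Complexity*, 2003.
- R. Teo, P. N. Karthik, R. Korlakai Vinayak, V. Tan. Almost asymptotically optimal active clustering through pairwise observations. arXiv:2602.05690, 2026.
- A. Wald. Sequential tests of statistical hypotheses. *Ann. Math. Statist.*, 1945.
- J. Xia, Z. Huang. Optimal clustering with noisy queries via multi-armed bandit. *ICML*, 2022.
- M. Zurek, Y. Chen. Gap-free clustering: sensitivity and robustness of SDP. *COLT*, 2024.

## A Deferred Proofs from Sections 1 and 2

*Proof of Lemma 2.1.* Put $\phi(t)=\psi(t)/t=\int_0^1\psi'(yt)\,dy$, with $\phi(0)=D$. By (1), on $[0,\frac12]$ we have $\delta^2\le\phi\le D$ and $|\phi'|\le\lambda^2/2=O(\delta^2)$. Also,
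$$F(m)=\inf_{0<t\le1/2}\frac{m/t+A(m)}{\phi(t)}.$$

For a sufficiently fine fixed grid, rounding $t$ up to the grid decreases $\phi$ by a factor of at most $1+\varepsilon/4$, and does not increase the numerator. The same comparison holds between $\phi(0)$ and $\phi(\eta)$. This proves (b). Refining the grid shows that $F$ is a uniform limit of continuous functions.

The bounds on $\phi$ give
$$\frac{A(m)+2m}D\le F(m)\le\frac{A(m)+2m}{\delta^2}.$$
For $m\le b_2$ we have $A(m)+2m\le\sum_ib_i$, with equality at $m=0$. Since $\gamma k\ln n\le\sum_ib_i\le k\ln n$, (a) follows. ∎

*Proof of Proposition 1.3.* The order of $\Lambda$ is given by Lemma 2.1(a). As a function of $(b_i)$, $\Lambda$ is nondecreasing and homogeneous of degree one. Together with $b_i\ge\gamma\ln n$, this gives the stability claim.

(1) By stability, assume all $b_i$ equal $b$, and put $L_0=b/\psi(1/k)$. The choice $t=1/k$ gives $F(m)\le L_0$ for every $m$. Now take $m=L_0(\psi(1/k)-\psi'(1/k)/k)\in[0,b]$. The line $t\mapsto m+tA(m)$ is tangent at $1/k$ to the concave function $L_0\psi$. Hence $F(m)=L_0$.

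(2) We have $F(0)=A(0)/D$. The choice $t=k^{-1/2}$ gives
$$F(m)\le\frac{\sqrt k\ln n+A(0)}{\phi(k^{-1/2})}\sim\frac{A(0)}D .$$

(3) By (1), $\psi(t)\sim2\delta^2t(1-t)$ uniformly in $t$. Minimizing over $t$ gives $2\delta^2F(m)\sim(\sqrt m+\sqrt{b_1+b_2-m})^2$. The right side is increasing on $[0,b_2]$. ∎

## B Deferred Proof from Section 3

*Proof of Lemma 3.1.* Let $P=\binom x2$. For a fixed $x$-subset of the first sample, the sum of answers differs from its mean by more than $\delta P/10$ with probability at most $2e^{-\delta^2P/200}=e^{-\Omega(wx)}$. There are at most $(ek)^x=e^{o(wx)}$ such subsets. So, except with probability $e^{-\Omega(wx)}$, none deviates this much.

By the pigeonhole principle, some $x$-subset lies in one cluster. Thus $X_0$ has observed sum at least $0.9\delta P$, and mean sum at least $0.8\delta P$. At least $0.9P$ of its pairs are then within clusters. This forces $|X_0\cap V_c|\ge0.9x$ for some $c$.

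A cluster with fewer than $|U|/(2k)$ vertices in $U$ contributes $0.9x$ vertices to the first sample with probability at most $e^{-x/10}\le e^{-4w}$. After a union bound over clusters, we may assume $|U\cap V_c|\ge|U|/(2k)$.

Since $|S|\le e^{2w}$, the cluster $V_c$ always makes up at least a $1/(4k)$ fraction of the unsampled vertices. Each later sample therefore contains $x$ of its vertices, except with probability $e^{-x/4}\le e^{-10w}$. By (2) and induction on $j$, all of the at most $e^{2w}$ majority tests are correct, except with probability $e^{-10w}$. The failure probabilities sum to less than $e^{-w}$. ∎

## C Deferred Proof from Section 4

*Proof of Lemma 4.1.* We may assume $L\ge1$. Fix a deterministic policy that makes exactly $L$ pulls, and let $P_j$ be the law of its answers when arm $j$ is best.

*Choice of parameters.* By continuity, choose $0<m<b_2$ with $L\le(1-\varepsilon/2)F$, where $F=F(m)$. Put $A=A(m)>0$. Since $m>0$, the infimum defining $F$ is attained at some $t$.

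The function $y\mapsto m+yA-F\psi(y)$ is nonnegative on $(0,\frac12]$ and vanishes at $t$. Its derivative at $\frac12$ is $A>0$, so $t<\frac12$. Hence
$$A=F\psi'(t),\qquad m=F\big(\psi(t)-t\psi'(t)\big).\tag{6}$$
Let $J=\{j:b_j>m\}$, so that $|J|\ge2$. Give each $j\in J$ the quota $n_j=\lceil L(b_j-m)/A\rceil$. The quotas sum to at least $L$.

*A liar game.* At each pull an adversary announces a sign. The announcement is a *lie about $j$* if it is $-1$ on arm $j$, or $+1$ on another arm. The adversary announces $-1$, with one exception. If $i$ is the $(|J|-1)$-th arm of $J$ to complete its quota of pulls, then all later pulls of $i$ receive $+1$.

We claim that on every run, at least two arms $j\in J$ are lied about at most $n_j$ times. Call such arms *survivors*.

If no such $i$ arises, two arms of $J$ stay below their quotas and survive. Otherwise there are exactly $n_i$ lies about $i$. Let $j$ be the arm of $J$ whose quota was incomplete when $i$ completed its own. For each $j'\in J\setminus\{j\}$, the first $n_{j'}$ pulls of $j'$ are not lies about $j$. So there are at most $L-\sum_{j'\in J\setminus\{j\}}n_{j'}\le n_j$ lies about $j$. This proves the claim.

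*Change of measure.* Define a law $Q$ on answer sequences by multiplying the $l$-th announcement by an independent sign $\xi_l$, with
$$\mathbb P(\xi_l=1)=p^{1-t}q^te^{\psi(t)}.$$
Then $\mathbb E[\lambda\xi_l]=\psi'(t)$. Let $I_{jl}$ indicate that announcement $l$ is a lie about $j$. It is determined by the earlier answers. A direct calculation gives
$$\ln\frac Q{P_j}=\sum_{l=1}^L\big(\psi(t)+(I_{jl}-t)\lambda\xi_l\big).$$
The conditional mean of term $l$ is $d_{jl}=\psi(t)+(I_{jl}-t)\psi'(t)$. Put $C_j=\sum_ld_{jl}$. By (6), every survivor satisfies
$$C_j\le L\big(\psi(t)-t\psi'(t)\big)+n_j\psi'(t)\le\frac LFb_j+D\le(1-\varepsilon/2)b_j+D.\tag{7}$$

*Fluctuations.* The two possible values of $d_{jl}$ are $\int_0^ty|\psi''(y)|\,dy$ and $\int_t^1(1-y)|\psi''(y)|\,dy$. With $\kappa=1-\delta_0^2$, (1) therefore gives $d_{jl}\ge\kappa\lambda^2(I_{jl}-t)^2/2$. Applying Hoeffding's lemma one step at a time, for every $\beta>0$ we get
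$$\mathbb E_Q\exp\Big(\beta\Big(\ln\frac Q{P_j}-C_j\Big)-\frac{\beta^2}\kappa C_j\Big)\le1 .$$
Take $\beta=\kappa\varepsilon/4$. By Markov's inequality, on a set of answer sequences of $Q$-probability at least $\frac12$,
$$\ln\frac Q{P_j}\le(1+\varepsilon/4)C_j+\frac{\ln(2k)}\beta\qquad\text{for all }j .$$
On this set, (7) shows that every survivor satisfies
$$s_jP_j\ge e^{\varepsilon b_j/4-o(\ln n)}\,Q\ge n^{\varepsilon\gamma/4-o(1)}\,Q.$$

On each answer sequence $\omega$, at least one survivor differs from the policy's output. Thus $n$ times the error probability of the policy is
$$\sum_\omega\ \sum_{j\ne\mathrm{output}(\omega)}s_jP_j(\omega)\ \ge\ \tfrac12\,n^{\varepsilon\gamma/4-o(1)} .\qquad∎$$
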